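# On the Number of Non-Cyclic Connections Needed for Linear Distance in Protograph-Based LDPC Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Random expansion of a protograph such as AR4JA gives minimum distance linear in the block length, while expansion by circulants gives bounded distance. We ask how much of the cyclic structure must be given up to restore linear growth. Let the protograph have $J$ checks and $L>J$ variables, with any puncturing preserving dimension. The distance is bounded if fewer than $L-J$ edge sets are non-cyclic, and sublinear if exactly $L-J$ are. For the converse we consider a class of *admissible* protographs, which includes AR4JA and the regular protographs of variable degree at least three. Under a further spanning-tree condition, $L-J+1$ edge sets sharing one interleaver give linear distance. For rate-½ AR4JA the answer is thus exactly 3 of the 15 edge sets. When single edges are counted, every admissible protograph has a sharp threshold at one rewired edge per information bit. Finally, after a preliminary expansion, every admissible protograph yields codes with both linear distance and linear-time encoding, using a number of non-cyclic edge sets within an additive constant of the minimum.**

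## I. Introduction

Protographs [1] give a compact description of a family of low-density parity-check (LDPC) codes. When a suitable protograph is expanded with random permutations, the minimum distance grows linearly with block length. The AR4JA family is a well-known example [2]. Hardware, however, favors cyclic shifts over general permutations, and the resulting codes are quasi-cyclic (QC).

The distance of a QC expansion is bounded by a constant that depends only on the protograph [3][4]. Butler and Siegel [5][6] extended this bound to punctured codes, tightened it by row removal, and obtained the value 10 for AR4JA. Kasai [7] recently showed that the bound is attained for all-ones protomatrices. A preliminary expansion can raise the constant [8], and QC codes of linear distance exist if the base graph is allowed to grow [9].

Another remedy is to leave only some of the blocks circulant. Smarandache, Mitchell and Costello [10] studied the distance and girth of such *partially QC* codes and gave examples that exceed the QC limits. Theirs is the work closest to this paper. In the other direction, sublinear upper bounds are known for turbo-like codes [11] and for parity-check matrices containing a full-size circulant of weight two [12][13]. We know of no result that determines how many non-cyclic connections linear distance requires.

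Cheap encoding is one reason for using circulants. Linear distance is compatible with linear-time encoding on specially designed graphs, such as those of Spielman [14] and of repeat-accumulate-accumulate codes [11]. For prescribed degrees the situation is less satisfactory. The ensembles that Richardson and Urbanke [15] encode in linear time have sublinear distance, and a proposed linear-time encoder for all LDPC codes is incorrect (see [16] for both points).

This paper proves upper bounds on distance for arbitrary protographs in terms of the number of non-cyclic edges. For admissible protographs, defined next, we give constructions showing that the resulting threshold is sharp. We then combine linear distance with linear-time encoding, and evaluate the results for AR4JA.

## II. Protographs & AR4JA

A protograph $G$ is a bipartite multigraph with $J$ check nodes (rows), $L$ variable nodes (columns) and $E$ edges. Edge $e$ joins column $i(e)$ to row $j(e)$. Some columns may be punctured. We assume throughout that

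$$\kappa\triangleq L-J\ge 1 .$$

The set of rows adjacent to a set $S$ of columns is written $\Gamma(S)$.

Repeatedly deleting a degree-one variable node together with its check leaves the *core* of $G$, which has the same $\kappa$. We call $G$ *admissible* if the following hold.

- **(A1)** Every column of the core has degree at least two, and the degree-two columns, viewed as edges joining their two rows, form a forest.
- **(A2)** For each column of the core, some matching in the core avoids that column and covers all its rows.
- **(A3)** Every nonempty set of punctured columns of $G$ is joined to some row by exactly one edge.

Condition (A1) is the familiar restriction on degree-two nodes [2]. Condition (A3) says that the punctured nodes contain no stopping set. By Hall's theorem, every unpunctured $(\gamma,\rho)$-regular protograph with $3\le\gamma<\rho$ is admissible. So is rate-½ AR4JA, whose protomatrix (last column punctured) and core are

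$$\mathbf A=\begin{bmatrix}0&0&1&0&2\\1&1&0&1&3\\1&2&0&2&1\end{bmatrix},\qquad \mathbf A_{\rm core}=\begin{bmatrix}1&1&1&3\\1&2&2&1\end{bmatrix}. \tag{1}$$

Each of the three conditions passes from $G$ to any finite cover of $G$.

A set $T$ of columns is *loose* if $|\Gamma(S)|>|S|$ for every nonempty $S\subseteq T$. If two rows can be chosen from each column of $T$ so that these pairs form a forest, then $T$ is loose. In particular, the degree-two columns of an admissible core form a loose set.

A *basis* of the core is a set of columns that contains all the degree-two columns and has a perfect matching to the rows. The matchable sets of columns form a matroid. Hence, by (A1) and (A2), each column of degree at least three is avoided by some basis.

## III. Partially Cyclic Expansion

An *expansion* of $G$ by a factor $N$ assigns to each edge $e$ a permutation $\pi_e$ of the *positions* $\mathbb Z_N$. It joins variable $(i(e),\tau)$ to check $(j(e),\pi_e(\tau))$. Parallel edges, should any arise, cancel in pairs. The design dimension is $K\triangleq\kappa N$.

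The edge set of $e$ is *cyclic* if $\pi_e(\tau)=\tau+s_e$ for some shift $s_e$. Given reference shifts $(s_e)$, the single edge $(e,\tau)$ is *displaced* if $\pi_e(\tau)\ne\tau+s_e$. We put

$$F_r\triangleq\Big\{\sum_e a_es_e:\ a_e\in\mathbb Z,\ |a_e|\le r\Big\}\subseteq\mathbb Z_N .$$

The shifts are *$\Lambda$-free* if no nonzero integer vector with all $|a_e|\le\Lambda$ has $\sum_e a_es_e=0$ in $\mathbb Z_N$. Uniformly random shifts fail to be $\Lambda$-free with probability at most $\Lambda(2\Lambda+1)^E/N$. The letters $C$ and $c$ denote positive constants independent of $N$, which may change from line to line.

**Lemma 1.** *Let $G$ be admissible. In any expansion, a codeword of the expanded core extends uniquely to a codeword of the whole graph, using $O(N)$ additions. Puncturing preserves dimension and lowers weights by at most a constant factor.*

*Proof:* Taken in reverse order of deletion, each deleted check determines its degree-one bit. By (A3), the punctured columns can be ordered so that each has a single edge to some row that meets no later punctured column. Each punctured subblock is then a sum of at most $E$ permuted subblocks that are transmitted or come earlier. ■

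In proving lower bounds we may therefore assume that $G$ is its own core and is unpunctured.

Our constructions randomize part of a cyclic expansion. A *pool* consists of a set $\mathcal E$ of protograph edges and a set $\mathcal D$ of positions. We draw a uniform permutation $\Pi$ of $\mathcal D$ and set

$$\pi_e(\tau)=\Pi(\tau)+s_e\qquad(e\in\mathcal E,\ \tau\in\mathcal D).$$

Different pools have disjoint sets $\mathcal E$ and independent permutations.

Consider a codeword, a pool, and a position $\tau\in\mathcal D$. Let $S$ be the set of $e\in\mathcal E$ for which bit $(i(e),\tau)$ is one. If $S$ is nonempty, the codeword has an *output* $(\tau,S)$ and an *input* $(\Pi(\tau),S)$. Outputs and inputs are called *ports*, and the set of all ports of the codeword is its *pattern*.

A prescribed set of ports can be a pattern only if each permutation maps its output positions onto its input positions. For $w$ outputs, in pools with $|\mathcal D|\ge\eta N$, this has probability at most

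$$(w/\eta N)^w. \tag{2}$$

Suppose that each possible port is assigned at most $M$ ports as its *neighbors*. A *chain* is a sequence of ports, each a neighbor of the preceding one. For real $0<a\le N$, the number of ways to choose at most $a$ disjoint chains with $p$ ports in all is at most

$$(CN/a)^a(M+1)^p. \tag{3}$$

Indeed, we choose the first ports among the $O(N)$ possible ports, and follow each port by a neighbor or an end mark.

A set of ports is *heavy* if it has at least three members or consists of two inputs. Giving weight $1/2$ to inputs and $1/3$ to outputs shows that $w$ inputs and $w$ outputs contain at most $5w/6$ disjoint heavy sets.

**Lemma 2.** *Let all pools have $|\mathcal D|\ge\eta N$, and let $h\le N/E$. Suppose that, for every choice of permutations, the pattern of each nonzero codeword of weight at most $h$ is a nonempty disjoint union of heavy chains. Then*

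$$\Pr(d_{\min}\le h)\le\sum_{1\le w\le Eh}\Big(CM^2\eta^{-1}(w/N)^{1/6}\Big)^w. \tag{4}$$

*For fixed $M$ and $\eta$, this tends to zero when $h=c(\eta/M^2)^6N$. The constants $C$ and $c$ depend only on $G$.*

*Proof:* The pattern has $w\le Eh$ outputs. Multiplying (2) by (3), with $a=5w/6$ and $p=2w$, gives (4). For the stated $h$, term $w$ is at most $2^{-w}$ and tends to zero as $N\to\infty$. ■

## IV. Min. Distance Upper Bounds

The permanent bounds of [4][5] need whole columns of circulants. To allow arbitrary displacements we instead compare the volume of a region with its boundary, as is done for geometrically local codes [17].

**Lemma 3.** *For any shifts and any $0<\theta\le1$, there is an $r$ with $|F_{r+1}|\le(1+\theta)|F_r|$ and $|F_{r+1}|\le(9E/\theta)^E$.*

*Proof:* Let $\ell=\lceil E/\theta\rceil$. The set $F_{2\ell}$ is covered by $2^E$ translates of $F_\ell$. Hence some $r$ with $\ell\le r<2\ell$ has $|F_{r+1}|/|F_r|\le2^{E/\ell}\le1+\theta$. Also $|F_{2\ell}|\le(4\ell+1)^E$. ■

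**Theorem 1.** *Consider any expansion of a protograph with $\kappa\ge1$, in which puncturing preserves dimension. Suppose that $t$ edges are displaced relative to some shifts.*

*(a) If $t\le(1-\varepsilon)K$ with $0<\varepsilon\le1$, then*

$$d_{\min}\le J(18EJ/\varepsilon)^E+1.$$

*(b) If $N$ is large enough in terms of the protograph, then*

$$d_{\min}\le32J\max(t-K,0)+9JN^{1-1/(E+2)}.$$

*Proof:* If more than $q$ variable nodes have all their edges in a set of $q$ checks, then $d_{\min}\le q+1$. We find such a set in each case. Write $F=F_r$ and $F^+=F_{r+1}$, with $r$ from Lemma 3.

(a) Take $\theta=\varepsilon/(2J)$. At least $LN-t\ge(J+\varepsilon)N$ variable nodes have no displaced edge. Some translate of $F$ contains the positions of at least $(J+\varepsilon)|F|$ of them. Their checks lie over the same translate of $F^+$, and so number at most $J|F^+|\le(J+\varepsilon/2)|F|$.

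(b) Put $\Delta=\max(t-K,0)$ and $\alpha=4\Delta/K+N^{-1/(E+2)}$. It suffices to show $d_{\min}\le8J\alpha N+1$. This is clear if $\alpha>1/2$, so assume $\alpha\le1/2$ and take $\theta=\alpha/(4J)$.

Define $p$ by $1-(1-p)^{|F|}=\alpha$, so that $\alpha\le p|F|\le2\alpha$. Let $\Xi$ contain each position independently with probability $p$, and put $U=\Xi+F$ and $U^+=\Xi+F^+$. A position lies in $U$ with probability $\alpha$, and in $U^+$ with probability at most $(1+\theta)\alpha$.

Call a variable node *usable* if $U$ contains its position and the check positions of its displaced edges. All checks of a usable node lie over $U^+$. Increasing events of independent bits are positively correlated [18]. A node with $k$ displaced edges is therefore usable with probability at least

$$\alpha^{k+1}\ge\alpha\big(1-k(1-\alpha)\big).$$

Let $X$ be the number of usable nodes minus $J|U^+|$. Then

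$$\mathbb E X\ge\alpha\big(K-(1-\alpha)t-\theta JN\big)\ge\alpha\big(\alpha K-\Delta-\alpha K/4\big)\ge\alpha^2K/2\ge\tfrac12 .$$

We have $pN\ge\alpha N/|F|\ge cN^{1/(E+2)}$, and the Chernoff bound gives $\Pr(|\Xi|>2pN)\le e^{-pN/3}$. Since $X\le LN$, this event contributes at most $o(1)$ to $\mathbb EX$. Thus some outcome has $X>0$ and $|\Xi|\le2pN$. For that outcome $|U^+|\le2pN|F^+|\le8\alpha N$. ■

An expansion with $\nu$ non-cyclic edge sets has $t\le\nu N$. Its distance is therefore bounded when $\nu<\kappa$, and is $O(N^{1-1/(E+2)})$ when $\nu=\kappa$.

## V. Linear Distance With Few Displaced Edges

We now show that the threshold $t=K$ is sharp. Let $G$ be an admissible core. Define an infinite graph $\widehat G$ with nodes $(i,a)$ and $(j,a)$, $a\in\mathbb Z^E$, by joining $(i(e),a)$ to $(j(e),a+\mathbf 1_e)$. Here $\mathbf 1_e$ denotes a unit vector. A check is *odd* for a set $X$ of variable nodes if it has an odd number of neighbors in $X$.

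**Lemma 4.** *Let $B$ be a basis. Let $X$ be a nonempty finite set of variable nodes in one component of $\widehat G$, with at most two odd checks. Then either $X$ has at least three nodes in columns outside $B$, or $X$ consists of degree-two nodes and has exactly two odd checks.*

*Proof:* Work over $\mathbb F_2$ with one indeterminate $x_e$ per edge, and put $\lambda_i=\sum_{i(e)=i}x_e$. Counting the edges that leave $X$ gives

$$\sum_{(i,a)\in X}x^a\lambda_i=\sum_{(j,b)\text{ odd}}x^b. \tag{5}$$

For a set $S$ of columns, let $\phi_S$ be the substitution that replaces one indeterminate of each column in $S$ by the sum of the others in that column. It sends $\lambda_i$ to zero for $i\in S$, and it sends Laurent monomials to nonzero rational functions.

We use the following observation. *If nodes $(u,a)$ and $(v,b)$ lie in one component and $\phi_S(x^a)=\phi_S(x^b)$, then they are joined by a path whose variable nodes all have degree two. If also $u=v$, they coincide.*

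To see this, note that the indeterminates of a column of degree at least three map to distinct linear forms. By unique factorization, $b-a$ is supported on the edges of degree-two columns. It is also the signed edge count of a walk from $u$ to $v$ in $G$. Since those edges form a forest, it is the signed edge count of the forest path from $u$ to $v$, which lifts as claimed.

Case 1: There is no odd check. The matrix with entries $\sum_{i(e)=i,\,j(e)=j}x_e$ is nonsingular on the columns $B$, since distinct perfect matchings give distinct monomials. So $X$ has a node outside $B$. Applying $\phi_B$ to (5) gives

$$\sum_{(i,a)\in X,\ i\notin B}\phi_B(x^a)\lambda_i=0 .$$

One term cannot vanish. Two terms from different columns $i,i'$ cannot cancel, because the irreducible polynomial $\lambda_i$ occurs in the factorization of only one of them. Two terms from the same column cannot cancel, by the observation. Hence there are at least three terms.

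Case 2: There is an odd check. Apply $\phi_S$ to (5), with $S$ the set of all columns. The left side vanishes, so there are exactly two odd checks. By the observation, a path of degree-two nodes joins them. Adding the variable nodes of this path to $X$ modulo two leaves no odd check. If the result is empty, the second alternative holds. Otherwise Case 1 gives three nodes outside $B$, and these belong to $X$. ■

**Theorem 2.** *Let $G$ be admissible. There are constants $C,c>0$, depending only on $G$, such that the following hold.*

*(a) Let $0<\varepsilon<1$, and let $N$ be large enough in terms of $G$ and $\varepsilon$. Every cyclic expansion with $C\varepsilon^{-E}$-free shifts can be turned into an expansion with $d_{\min}\ge c\,\varepsilon^{C}N$ by displacing at most $(1+\varepsilon)K$ edges.*

*(b) For all large $N$, some expansion with at most $\kappa$ non-cyclic edge sets has $d_{\min}\ge N^c$.*

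*Proof:* Fix a basis $B$. For each of the $\kappa$ columns outside $B$, choose one edge $e$ and form the pool $(\{e\},\mathbb Z_N)$. For part (a) only, give every other edge $e$ of a column of degree at least three the pool $(\{e\},W)$, with $W$ chosen below. Removing all pooled edges from the expansion leaves the *cut graph*.

Given a nonzero codeword, take its support and the checks adjacent to the support in the full expansion. These nodes induce a subgraph of the cut graph, whose components we call *clusters*. An output belongs to the cluster of its variable node, and an input to the cluster of the check it enters.

We claim that if a cluster has at most $\Lambda$ nodes and the shifts are $\Lambda$-free, then its ports form a heavy set. A cluster with no variable node is a single check with a positive even number of inputs, so the claim holds for it.

In any other cluster, freeness forces every cycle to have zero signed edge count. The cluster therefore lifts to $\widehat G$. Let $X$ be its lifted set of variable nodes. The unpooled edges leave a check odd only if it has an input, and each output changes the parity of one check. So $X$ has no more odd checks than the cluster has ports. Moreover, each node of $X$ outside $B$ supplies an output. If there are at most two ports, Lemma 4 shows that $X$ consists of degree-two nodes and has two odd checks. Such nodes have no outputs, so the ports are two inputs. This proves the claim.

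The positions of two ports of such a cluster differ by an element of $F_{\Lambda+1}$. Taking this as the neighbor relation, we may use Lemma 2 with $M\le C\Lambda^E$.

(b) Take $h=\lfloor N^{1/(12E+2)}\rfloor$ and $\Lambda=(E+1)h$. This $\Lambda$ bounds the size of every cluster of a codeword of weight at most $h$. Random shifts are $\Lambda$-free with probability tending to one. With $\eta=1$, the base of each term in (4) is $O\big((h^{12E+1}/N)^{1/6}\big)=o(1)$. Hence some choice of permutations has $d_{\min}>h$.

(a) We choose $W$ to make all components of the cut graph small, using a random-order partition of the kind in [19]. Let $r=\lceil4E^2/\varepsilon\rceil$. Freeness gives $|F_k|=(2k+1)^E$ for $k\le r+1$. Order $\mathbb Z_N$ at random, and let $\psi(\tau)$ be the first element of $\tau+F_r$.

The map $\psi$ is constant on $\tau+F_1$ whenever the first element of $\tau+F_{r+1}$ lies in $\tau+F_{r-1}$. That condition fails with probability

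$$1-\Big(\frac{2r-1}{2r+3}\Big)^E\le\frac{2E}{r}\le\frac{\varepsilon}{2E}.$$

We can therefore fix an order and a set $W$ of size $\lfloor\varepsilon N/E\rfloor$ such that $\psi$ is constant on $\tau+F_1$ for every $\tau\notin W$. At most $K+E|W|\le(1+\varepsilon)K$ edges are displaced.

Consider the variable nodes in columns of degree at least three. Those with position in $W$ are isolated in the cut graph. If two others are joined through checks and degree-two nodes only, then (A1) shows that their positions differ by an element of $F_1$. Hence $\psi$ is constant on the positions of all such nodes in a component, and there are at most $L|F_r|$ of them.

The remaining nodes form trees of size at most $2J$. Every component thus has at most $\Lambda=C\varepsilon^{-E}$ nodes. Lemma 2, with $\eta=\varepsilon/(2E)$, completes the proof. ■

## VI. Linear Distance With One Interleaver

Theorem 2(a) disturbs many edge sets slightly. We next confine the disturbance to as few edge sets as possible. From now on the shifts are nonnegative integers independent of $N$, and subblocks are written as polynomials modulo $x^N-1$.

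For a set $Q$ of edges, define the column vector

$$\mathbf h_Q(x)\triangleq\sum_{f\in Q}x^{s_f}\mathbf 1_{j(f)} .$$

Taking $Q$ to be all the edges of a column gives that column of the polynomial parity-check matrix $\mathbf H(x)$. We write $\mathbf H_T(x)$ for the submatrix on a set $T$ of columns.

**Lemma 5.** *Let $T$ be loose, and let the shifts on its edges have distinct subset sums.*

*(a) The matrix $\mathbf H_T(x)$ has full column rank over $\mathbb F_2(x)$, and $\mathbf u\mathbf H_T=\mathbf 0$ for some polynomial row vector $\mathbf u$ with no zero entry.*

*(b) Let $D$ be the largest degree in $\mathbf u$. Consider a collection of further edges whose differences $s_f-s_{f'}$, $f\ne f'$, are more than $2D$ away from zero and from one another. For nonempty sets $Q,Q'$ of these edges, $\mathbf u\mathbf h_Q\ne0$. If $|Q|\ge2$ and $x^a\mathbf u\mathbf h_Q=\mathbf u\mathbf h_{Q'}$, then $a=0$ and $Q=Q'$.*

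*(c) If $\mathbf M(x)$ is any fixed polynomial matrix of full column rank, then each nonzero solution of $\mathbf M\mathbf c=\mathbf 0$ modulo $x^N-1$ has weight $\Omega(N)$.*

*Proof:* (a) Distinct matchings contribute distinct monomials to a minor. By Hall's theorem, for each row $j$ there is a matching of $T$ that avoids $j$. So $\mathbf H_T$ has full column rank even without row $j$, and some left null vector is nonzero at $j$. Since $\mathbb F_2(x)$ is infinite, one null vector serves for all $j$. We then clear denominators.

(b) The summands $x^{s_f}u_{j(f)}$ of $\mathbf u\mathbf h_Q$ are nonzero, and their exponents lie in the disjoint intervals $[s_f,s_f+D]$. Hence $\mathbf u\mathbf h_Q$ is nonzero and determines $Q$.

Consider the difference between its highest and lowest exponents. This is at most $D$ if $|Q|=1$. Otherwise it is within $D$ of the difference between the largest and smallest shifts in $Q$. The assumed equation therefore forces $Q$ and $Q'$ to have the same extreme edges. Comparing lowest exponents gives $a=0$, and then $Q=Q'$.

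(c) A nonzero maximal minor of $\mathbf M$ annihilates every subblock of $\mathbf c$. A nonzero subblock thus satisfies a fixed linear recurrence, so its runs of zeros have bounded length. ■

The conditions on the shifts are met by choosing them one at a time, each sufficiently large, starting with the edges of $T$. This can be done within any prescribed residue classes.

**Theorem 3.** *Let $G$ be admissible, and let $T$ be a loose set in its core that contains all the degree-two columns. Choose one edge from each core column outside $T$, and place these edges in a single pool with $\mathcal D=\mathbb Z_N$. There are fixed shifts and a constant $\delta>0$ such that $d_{\min}\ge\delta N$ with probability tending to one.*

*Proof:* Choose the shifts as in Lemma 5. For an input $(\tau,S)$ put $Q=S$. For an output $(\tau,S)$, let $Q$ consist of the unpooled edges of the columns that meet $S$. An output has $|Q|\ge2$, and distinct ports have distinct pairs $(\tau,Q)$. The parity checks read

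$$\mathbf H_T\mathbf c_T+\sum_{\text{ports}}x^\tau\mathbf h_Q=\mathbf 0\pmod{x^N-1}. \tag{6}$$

Consider a nonzero codeword of weight at most $\delta N$, with $\delta$ small. Its pattern is nonempty by Lemma 5(c). Multiplying (6) by $\mathbf u$ removes the first term.

Let $\ell$ bound the degrees of all the polynomials $\mathbf u\mathbf h_Q$. Going around $\mathbb Z_N$, split the ports into *runs* wherever consecutive positions differ by more than $\ell$. There is such a gap because $\delta$ is small. Different runs contribute disjoint ranges of exponents. Reading the positions of one run as integers, we obtain the polynomial identity

$$\sum_{\text{ports in the run}}x^\tau\mathbf u\mathbf h_Q=0 .$$

By Lemma 5(b), a run is neither a single port nor a pair containing an output. Every run is therefore a heavy chain, where neighbors are ports at most $\ell$ positions apart. Lemma 2 applies with constant $M$ and $\eta=1$. ■

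**Corollary 1.** *Let $G$ be admissible. Suppose that a spanning tree on the rows of its core can be formed by choosing two rows from each of certain core columns, including all those of degree two. Then the least number of non-cyclic edge sets that permits linear minimum distance is exactly $L-J+1$.*

*Proof:* The columns of the tree form a loose set that omits $\kappa+1$ core columns, so Theorem 3 gives sufficiency. Theorem 1 gives necessity. ■

The tree exists, for example, whenever the core protomatrix has no zero entry.

## VII. Linear-Time Encoding

The interleaver of Theorem 3 lies in a feedback loop, so the code has no evident fast encoder. A two-step expansion lets us open the loop. We arrange the parity bits in two recursive stages, and pass a few subblocks of the first stage through interleavers into the second. The use of a second recursive stage to amplify weight comes from repeat-accumulate-accumulate codes [11]. Here it must be realized without changing the protograph.

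**Theorem 4.** *Let $G$ be admissible. There is a constant $C_G$ such that, for each sufficiently large $m$, some expansion $G'$ of $G$ by the factor $m$ has the following property. For all large $N$, there is an expansion of $G'$ by the factor $N$ with*

- *at most $\kappa m+C_G$ non-cyclic edge sets,*
- *minimum distance $\Omega(N)$, and*
- *an encoding circuit of $O(N)$ binary additions.*

*The implied constants depend on $G$ and $m$.*

By Theorem 1 applied to $G'$, linear distance requires at least $\kappa m+1$ non-cyclic edge sets.

*Proof:* By Lemma 1 it is enough to treat the core. We proceed in five steps.

*Step 1: The first expansion.* For each column $b$ of degree at least three, fix a basis $B_b$ avoiding $b$, together with a perfect matching. For each non-matching edge of a column of $B_b$, draw an arc from that column to the column matched with the row of the edge. Every column has an outgoing arc. A set $S\subseteq B_b$ has $|\Gamma(S)|\ge|S|$, with equality exactly when no arc leaves $S$. By (A1), every terminal strong component contains a column of degree at least three.

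Let $Y_b$ be a cyclic expansion of $G$ by a factor $m_b\ge EJL$. Use shift one on one arc of a directed cycle in each terminal component, and shift zero on all other edges. The preimage of each terminal component is strongly connected, and every node over $B_b$ can reach such a preimage. In each preimage choose a node of degree at least three, called a *tap*, and one of its non-matching edges, called the *tap edge*.

Let $Y$ be the disjoint union of the $Y_b$. Its nodes over the bases are *parity nodes*, and its other variable nodes are *information nodes*. Every nonempty set of parity nodes that no arc leaves contains a tap. The set $T$ of parity nodes other than taps is therefore loose.

For each tap, say in column $i$, add one copy of $G$ with the basis $B_i$. Call the union of these copies $Z$. Its basis nodes are also parity nodes, and its other variable nodes are *free nodes*.

In each copy, exchange the check endpoint of every edge $f$ of a free node with that of an edge of the same type in $Y$. If $f$ has the type of the corresponding tap edge, use the tap edge. Otherwise use the type-$f$ edge of a previously unused information node of $Y_{i(f)}$, and call that node a *feeder*. Such nodes exist because $B_{i(f)}$ avoids $i(f)$ and there are at most $JL$ taps.

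The result is an expansion $G'$ of $G$, and any large $m$ is obtained by adjusting the $m_b$. Free nodes now meet only rows of $Y$. Each tap and each feeder has one edge to $Z$ and at least two to $Y$.

*Step 2: The second expansion.* Give each of the following edges its own pool, with $\mathcal D=\mathbb Z_N$.

- The *special* edges are those from taps and feeders to $Z$.
- The *ordinary* edges are all edges of free nodes, the remaining edges of feeders, and one edge of every other information node.

There are at most $\kappa m+C_G$ pools.

We need nonzero elements $z_f$ of a finite field of characteristic two, one for each edge, with three properties.

1. At each parity node, the $z_f$ on unpooled edges have sum zero.
2. At each information node other than a feeder, the $z_f$ on unpooled edges have nonzero sum.
3. The matrix $\mathbf H_T$ has full column rank when each $x^{s_f}$ is replaced by $z_f$.

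Work first over the algebraic closure of $\mathbb F_2$. Subject to property 1, column $i$ of $\mathbf H_T$ ranges over all vectors supported on $\Gamma(\{i\})$ with coordinate sum zero. For $S\subseteq T$, these spaces span dimension $|\Gamma(S)|$ minus the number of components of the graph on $S\cup\Gamma(S)$. This is at least $|S|$, by looseness applied to each component.

Rado's theorem [20] states that a family of subspaces has independent representatives if every $k$ of them span dimension at least $k$. So property 3 is attainable. Property 2 is attainable too. No $z_f$ is forced to vanish, since every parity node has at least two unpooled edges. Each requirement thus follows from the nonvanishing of a nonzero polynomial on the linear space defined by property 1. All can be met at once, in some finite field $\mathbb F_q$.

Let $\zeta$ generate $\mathbb F_q^*$, and choose shifts with $\zeta^{s_f}=z_f$. Within these residue classes, make the shifts at parity nodes have distinct subset sums. Then separate the remaining shifts as in Lemma 5(b). The unpooled edges of the parity nodes define square matrices $\mathbf H_Y(x)$ and $\mathbf H_Z(x)$. Both retain a perfect matching, so both are nonsingular.

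*Step 3: The patterns of light codewords.* Take a nonzero codeword of weight at most $\delta N$, with $\delta$ small. Let it have $w$ ordinary outputs and $y$ special outputs. By Lemma 5(c), applied to $\mathbf H_T$ and $\mathbf H_Z$, its pattern is nonempty. Constants below do not depend on $\delta$.

We divide all ports except the special inputs into chains such that *each chain has at least two ordinary ports, and each chain with no special port is heavy.* The outputs of a single free bit or feeder bit form one such chain.

The ports that remain are the ordinary inputs and the outputs of taps and of other information nodes. They satisfy (6) on the rows of $Y$. Fix finitely many polynomial vectors, including $\mathbf u$, that span the left null space of $\mathbf H_T$. Split the ports into runs as in Theorem 3, with $\ell$ large enough for all these vectors. The sum over a run is annihilated by that null space, so

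$$\sum_{\text{ports in the run}}x^\tau\mathbf h_Q=\mathbf H_T\mathbf v \tag{7}$$

for some vector $\mathbf v$ over $\mathbb F_2(x)$.

If the run had no ordinary port, (7) would be a dependence among the columns of $\mathbf H_Y$, which is impossible. By property 3 and Cramer's rule, $\mathbf v$ has no pole at $\zeta$. Set $x=\zeta$ in (7) and add the coordinates. Parity columns, including taps, contribute zero, while each ordinary port contributes a nonzero value. So the run has at least two ordinary ports. A run with no special port is heavy by Lemma 5(b), as before.

It follows that $w\ge1$, and that the number of chains is at most

$$a=\min(w,\ 5w/6+y).$$

*Step 4: The union bound.* By (2) and (3), the number of choices for these chains, multiplied by the probability for the ordinary pools, is at most

$$C^{w+y}(w/N)^{w-a}\le C^{w+y}\,\delta^{\max(w/6-y,\,0)}. \tag{8}$$

It remains to count the special inputs when $y\ge1$. List their positions together with the positions of the nonzero parity bits of $Z$. Split this list into runs at gaps exceeding the largest shift. Each run satisfies the checks of $Z$ on its own, as a polynomial identity. Evaluating at $\zeta$ and adding coordinates shows that no run has exactly one input.

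The inputs thus lie in $k\le y/2$ runs, of total length at most $C\delta N$. To specify them, give the $k$ first inputs, the sequence of edge types and end marks, and the $y-k$ gaps between successive inputs within runs. Since $y\le C\delta N$, the number of choices is at most

$$C^y\sum_{k\le y/2}\frac{N^k}{k!}\cdot\frac{(\delta N)^{y-k}}{(y-k)!}\le\Big(\frac{C\sqrt\delta\,N}{y}\Big)^y .$$

By (2), the probability for the special pools is at most $(y/N)^y$. Combining these bounds with (8), and using

$$\max(w/6-y,0)+y/2\ \ge\ \tfrac37(w/6-y)+y/2=(w+y)/14,$$

we obtain

$$\Pr(d_{\min}\le\delta N)\le\sum_{w\ge1,\ y\ge0}\big(C\delta^{1/14}\big)^{w+y}.$$

This is less than one for small $\delta$.

*Step 5: The encoder.* Given the information bits and the free bits, solve first for the parity bits of $Y$ and then for those of $Z$. Each right-hand side costs $O(N)$ additions.

The matrices $\mathbf H_Y$ and $\mathbf H_Z$ are nonsingular and independent of $N$. Their Smith forms over $\mathbb F_2[x]$ reduce the two systems, at cost $O(N)$, to scalar equations $d(x)c(x)=b(x)$ modulo $x^N-1$ with fixed nonzero $d$. After removing powers of $x$ from $d$, a shift register generates $c$ from $\deg d$ initial bits. This leaves $\deg d$ linear conditions at the wrap-around.

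The code is therefore the image, under an injective map of cost $O(N)$, of a subspace of $\mathbb F_2^{\kappa mN+O(1)}$ defined by $O(1)$ equations. Elimination, done once in advance, expresses $O(1)$ coordinates of this subspace as sums of the others. These sums cost another $O(N)$ additions. ■

**Corollary 2.** *For every admissible protograph and every $g$, there is an infinite family of expansions with girth at least $g$, linear minimum distance, and linear-size encoding circuits. In particular, there are such $(\gamma,\rho)$-regular codes for all $3\le\gamma<\rho$.*

*Proof:* Every finite graph has a finite cover of girth at least $g$. Apply Theorem 4 to such a cover, which is admissible. Further expansion does not lower the girth. ■

## VIII. Expansion of AR4JA

The higher-rate AR4JA protographs add pairs of columns $(0,3,1)^T$ and $(0,1,3)^T$ to $\mathbf A$ in (1). In every case the core has two rows, joined by its only degree-two column. Corollary 1 therefore applies at all rates.

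It also applies to the $12\times20$ protomatrix produced by the first step of the rate-½ CCSDS construction [5, eq. (10)]. Numbering from one, the core of that matrix has rows 5–12. Its degree-two columns 1–4 join the row pairs $(5,9)$, $(6,10)$, $(7,11)$ and $(8,12)$. Columns 14–16 supply the pairs $(9,10)$, $(10,11)$ and $(11,12)$, which complete a spanning tree.

Table I collects the results of Theorems 1, 2(b) and 3. In its middle regime, the best distance lies between $N^c$ and $O(N^{1-1/(E+2)})$.

TABLE I
BEST DISTANCE GROWTH BY NUMBER OF NON-CYCLIC EDGE SETS ALLOWED

| **Protomatrix** | **Edge sets** | **Bounded** | **Polynomial, sublinear** | **Linear** |
|---|---|---|---|---|
| AR4JA, rate 1/2 | 15 | ≤ 1 | 2 | ≥ 3 |
| AR4JA, rate 2/3 | 23 | ≤ 3 | 4 | ≥ 5 |
| AR4JA, rate 4/5 | 39 | ≤ 7 | 8 | ≥ 9 |
| CCSDS rate 1/2, after first step | 60 | ≤ 7 | 8 | ≥ 9 |

## IX. Conclusion

For admissible protographs and almost all shifts, the bounded distance of a QC expansion survives the displacement of $(1-\varepsilon)K$ edges, while $(1+\varepsilon)K$ well-chosen displacements make the distance linear. Under the spanning-tree condition, which AR4JA meets, exactly $L-J+1$ edge sets must be non-cyclic, and they can share one interleaver. With a preliminary expansion, any admissible protograph also allows linear-time encoding at linear distance.

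These results are asymptotic, and the permutations are random rather than explicit. We have not optimized the constants, and we do not claim that the relative distance reaches the AR4JA ensemble value of 0.015 [2]. The exact distance exponent with $L-J$ non-cyclic edge sets remains open, as does the exact number of edge sets needed when the spanning-tree condition fails.

## References

[1] J. Thorpe, "Low-density parity-check (LDPC) codes constructed from protographs," JPL IPN Progress Report 42-154, 2003.

[2] D. Divsalar, S. Dolinar, C. R. Jones, and K. Andrews, "Capacity-approaching protograph codes," *IEEE J. Sel. Areas Commun.*, vol. 27, no. 6, 2009.

[3] D. J. C. MacKay and M. C. Davey, "Evaluation of Gallager codes for short block length and high rate applications," in *Codes, Systems, and Graphical Models*, Springer, 2001.

[4] R. Smarandache and P. O. Vontobel, "Quasi-cyclic LDPC codes: Influence of proto- and Tanner-graph structure on minimum Hamming distance upper bounds," arXiv:0901.4129.

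[5] B. K. Butler and P. H. Siegel, "On distance properties of quasi-cyclic protograph-based LDPC codes," in *Proc. IEEE ISIT*, 2010, arXiv:1004.5429.

[6] B. K. Butler and P. H. Siegel, "Bounds on the minimum distance of punctured quasi-cyclic LDPC codes," *IEEE Trans. Inf. Theory*, vol. 59, no. 7, 2013.

[7] K. Kasai, "CPM-LDPC codes attaining the minimum-distance bound," arXiv:2609.16836.

[8] D. G. M. Mitchell, R. Smarandache, and D. J. Costello, Jr., "Quasi-cyclic LDPC codes based on pre-lifted protographs," *IEEE Trans. Inf. Theory*, vol. 60, no. 10, 2014.

[9] F. G. Jeronimo, T. Mittal, R. O'Donnell, P. Paredes, and M. Tulsiani, "Explicit abelian lifts and quantum LDPC codes," arXiv:2112.01647.

[10] R. Smarandache, D. G. M. Mitchell, and D. J. Costello, Jr., "Partially quasi-cyclic protograph-based LDPC codes," in *Proc. IEEE ICC*, 2011.

[11] L. Bazzi, M. Mahdian, and D. A. Spielman, "The minimum distance of turbo-like codes," *IEEE Trans. Inf. Theory*, vol. 55, no. 1, 2009.

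[12] J.-P. Tillich and G. Zémor, "On the minimum distance of structured LDPC codes with two variable nodes of degree 2 per parity-check equation," in *Proc. IEEE ISIT*, 2006.

[13] F. Arnault, P. Gaborit, W. Rozendaal, N. Saussay, and G. Zémor, "Upper bounds on the minimum distance of structured LDPC codes," arXiv:2501.19125.

[14] D. A. Spielman, "Linear-time encodable and decodable error-correcting codes," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[15] T. J. Richardson and R. L. Urbanke, "Efficient encoding of low-density parity-check codes," *IEEE Trans. Inf. Theory*, vol. 47, no. 2, 2001.

[16] Y. Dikstein, I. Dinur, and S. Sivan, "The linear time encoding scheme fails to encode," arXiv:2312.16125.

[17] S. Bravyi, D. Poulin, and B. Terhal, "Tradeoffs for reliable quantum information storage in 2D systems," *Phys. Rev. Lett.*, vol. 104, 050503, 2010.

[18] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

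[19] G. Calinescu, H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," *SIAM J. Comput.*, vol. 34, no. 2, 2005.

[20] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, 1942.
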